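# Tractable Architectures for Reconfigurable Action Theories: Complexity Dichotomies at Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Reconfigurable Action Theory (RAT), actions load and unload the modules of a causal action description. Ji determined the worst-case complexity of reasoning about finite RAT systems. We determine how this complexity depends on the connections between components. We assume that each component uses at most $w$ symbols, that the graph recording shared symbols belongs to a fixed subgraph-closed class, and that goals are conjunctions. If the connected graphs in the class have bounded vertex integrity, reachability is in $\mathsf{NL}$ and shortest executions have polynomial length. For every other class, reachability is $\mathsf{PSPACE}$-complete, and $\mathsf{NP}$-complete with a unary length bound. Execution of a given action sequence is in $\mathsf{NL}$ if the connected graphs have bounded size, and $\mathsf{NP}$-complete otherwise. For minor-closed classes, successor existence and one-step goal satisfaction are polynomial under bounded treewidth, and $\mathsf{NP}$- or $\mathsf{coNP}$-complete otherwise. The algorithms apply to every fixed $w$, and the hardness results to every $w$ above an absolute constant.

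## 1. Introduction

Causal action descriptions specify which states can follow an action [2]. Ji's Reconfigurable Action Theories [1] allow the description itself to vary during an execution. A system has a permanent core and a catalogue of modules, and actions add or withdraw the vocabulary and laws of a module. The intended application is an agent harness whose tools and policies change at runtime.

Theorem 4 of [1] gives the cost of reasoning in this setting. Successor existence, execution of a given sequence, and bounded reachability are $\mathsf{NP}$-complete, and unbounded reachability is $\mathsf{PSPACE}$-complete. Its two reductions place the whole instance in one description: a single module in one case, and the core in the other. They leave open which ways of connecting small modules make reasoning difficult.

Consider a harness with many copies of the calculator in [1]. Each copy has a few private fluents and reads one core fluent. The number of configurations is exponential, but the components form a star. In a second harness, the core communicates with providers, and each provider has its own tools. The components now form a tree of depth two. For small components and conjunctive goals, we show that reachability is in $\mathsf{NL}$ for the first architecture and $\mathsf{PSPACE}$-complete for the second. Table 1 gives further cases of our classification.

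| Coupling graphs | Successor existence | Given sequence | Reachability, unary bound | Unbounded reachability |
|---|---|---|---|---|
| Connected parts of bounded size | in P | in NL | in NL | in NL |
| Forests of stars | in P | NP-c. | in NL | in NL |
| Forests of paths, or of depth-two trees | in P | NP-c. | NP-c. | PSPACE-c. |
| Planar graphs | NP-c. | NP-c. | NP-c. | PSPACE-c. |

*Table 1. Complexity for conjunctive goals and sufficiently large fixed width. Here "c." means complete.*

The main difficulty is that unconnected modules cannot be treated separately. Static laws may change the state of a module whenever any action occurs. A module may therefore need actions to occur elsewhere, in modules that have the same need. We show that a constant number of consecutive outside actions is always enough, and then solve the resulting scheduling problem.

We make three contributions.

1. *A classification of reachability.* For fixed width and conjunctive goals, we lower the $\mathsf{NP}$ and $\mathsf{PSPACE}$ bounds of [1] to $\mathsf{NL}$ when the connected coupling graphs have bounded vertex integrity. Cyclic static laws, shared actions, and state-dependent initializers are all allowed.
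2. *Matching lower bounds.* The hardness results of [1] for reachability hold on every other subgraph-closed class, at one fixed width.
3. *A classification of the other hard tasks.* Under the same assumptions on width and goals, the boundary for a given sequence is the size of connected graphs. For the one-step tasks on minor-closed classes, it is treewidth.

Section 2 recalls RAT, and Section 3 states the classification. Sections 4 and 5 prove the upper and lower bounds. Section 6 compares earlier work, and Section 7 discusses the scope of the results.

## 2. Preliminaries

We restate the definitions of [1] that the proofs use, and then fix graph terminology.

### 2.1. Systems and configurations

An *action description* declares finitely many basic fluents, defined fluents, and actions. It has finitely many laws over these symbols, of the forms

$$\mathsf{caused}\ h\ \mathsf{if}\ \psi,\qquad \mathsf{caused}\ \ell\ \mathsf{if}\ \psi\ \mathsf{after}\ a\land\varphi,\qquad \mathsf{nonexecutable}\ a\ \mathsf{if}\ \varphi .$$

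These are *static*, *dynamic*, and *nonexecutability* laws. Here $h$ is a fluent literal or $\bot$, $\ell$ is a basic literal, and $\varphi,\psi$ are propositional formulas over fluents. We write $a\ \mathsf{causes}\ \ell\ \mathsf{if}\ \varphi$ for a dynamic law with $\psi=\top$, and omit the condition when $\varphi=\top$. To *define $f$ by $\psi$* is to include both $\mathsf{caused}\ f\ \mathsf{if}\ \psi$ and $\mathsf{caused}\ \neg f\ \mathsf{if}\ \neg\psi$.

A *RAT system* has a core description and finitely many modules. Each module $M$ has a description and an initializer. A shared symbol has the same category in all descriptions. A basic fluent outside the core is declared by exactly one module and is *private* to it. The actions $\mathit{load}(M)$ and $\mathit{unload}(M)$ belong to the core. As in [1, Theorem 4], the initializer is a propositional formula $\iota_M$. It refers to the presence and values of fluents before loading, and to the new values of the private fluents of $M$.

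Given a set $K$ of modules, the core and the members of $K$ are *active*, and the symbols they declare are *present*. A *configuration* is a pair $C=\langle K,s\rangle$, where $s$ consists of exactly one literal on each present fluent. Thus a fluent has one of three values: true, false, or absent.

### 2.2. Transitions and idle steps

Let $\varepsilon$ be an additional label that is always present and occurs in no law. Let $a$ be an action or $\varepsilon$. There is a *step* $\langle K,s\rangle\xrightarrow{a}\langle K',s'\rangle$ when the following conditions hold.

- The label $a$ is present in the source, and no nonexecutability law for $a$ that is active in the source has a condition true in $s$.
- If $a=\mathit{load}(M)$, then $M\notin K$, $K'=K\cup\{M\}$, and $\iota_M$ holds. If $a=\mathit{unload}(M)$, then $M\in K$ and $K'=K\setminus\{M\}$. Otherwise $K'=K$.
- The set $s'$ equals the union of:
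  1. the heads of the static laws active in the target for which $s'\models\psi$;
  2. the heads of the dynamic laws for $a$ active in the source for which $s\models\varphi$, all fluents written in $\ell$ and $\psi$ are present in the target, and $s'\models\psi$;
  3. the basic literals in $s\cap s'$;
  4. if $a=\mathit{load}(M)$, the literals of $s'$ on the private fluents of $M$.

The last condition is the causal explanation test of [1], written out for literal heads. A step labelled $\varepsilon$ is *idle*. Idle steps describe the relation denoted by $\mathsf{Succ}^0$ in [1].

A configuration $C$ is *admissible* exactly when $C\xrightarrow{\varepsilon}C$. The target of every step is admissible, because the set in item 1 lies in $s'$ and must contain all its defined literals. An *execution* is a sequence of non-idle steps from an admissible configuration.

### 2.3. Reasoning tasks

A *goal* is a propositional formula over the tests "$M$ is active", "$f$ is present", and "$f$ is true". It is *conjunctive* if it is a conjunction of tests and negated tests. Each task receives a system and an admissible configuration.

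*Successor existence* asks whether a given action has a successor. *Possible* and *necessary goal satisfaction* ask whether some successor, respectively every successor, satisfies a goal. We call these the *one-step tasks*. *Sequence execution* asks whether a given action sequence has an execution that ends in a goal. *Reachability* asks whether any execution does so, and its *bounded* form allows at most $b$ steps.

By [1, Theorem 4], necessary satisfaction is $\mathsf{coNP}$-complete, unbounded reachability is $\mathsf{PSPACE}$-complete, and the other tasks above are $\mathsf{NP}$-complete. The $\mathsf{NP}$ bound for bounded reachability takes $b$ in unary. For binary $b$, a step counter gives membership in $\mathsf{PSPACE}$. The remaining task in that theorem, transition checking, is always in $\mathsf P$.

### 2.4. Graph classes

The *vertex integrity* of a graph $G$ is the minimum, over vertex sets $S$, of $|S|$ plus the size of a largest connected part of $G-S$. Stars have vertex integrity at most two. We use the theorem of Robertson and Seymour [4] that a minor-closed class either has bounded treewidth or contains every planar graph.

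## 3. Architectures of RAT systems

We first associate a graph with a system. We then state the classification and express the step relation in terms of this graph.

### 3.1. Components and coupling graphs

We allow the core to be written as a union of descriptions, called *fragments*, all of which are always active. An undivided core is the case of one fragment. The fragments and modules are the *components*. Loading and unloading actions are always present, so a fragment need only declare those that its laws mention.

**Definition 1 (Layout).** A *layout* divides the core into fragments and gives every symbol an *owner*. The owner of $\mathit{load}(M)$ and $\mathit{unload}(M)$ is $M$. Any other symbol is owned by a component that declares it, which must be a fragment if the symbol belongs to the core.

The *scope* of a component consists of the symbols it declares or owns and the fluents tested by its initializer. The *width* of the layout is the largest size of a scope. Its *coupling graph* has the components as vertices. Two components are adjacent if the scope of one contains a symbol owned by the other.

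For the calculators of Section 1, the core owns the shared fluent, and the coupling graph is a star. The width does not depend on the number of calculators.

A *$(\mathcal G,w)$-system* is a RAT system given with a layout of width at most $w$ whose coupling graph belongs to $\mathcal G$. Algorithms may assume that their input has this form.

### 3.2. The classification

**Theorem 1 (Complexity by architecture).** There is a constant $w_0$ such that the following holds for every $w\ge w_0$ and every subgraph-closed class $\mathcal G$. Consider $(\mathcal G,w)$-systems with conjunctive goals.

(i) *One-step tasks.* Suppose that $\mathcal G$ is also minor-closed. If it has bounded treewidth, the one-step tasks are in $\mathsf P$. Otherwise, successor existence and possible satisfaction are $\mathsf{NP}$-complete, and necessary satisfaction is $\mathsf{coNP}$-complete.

(ii) *Sequence execution.* This task is in $\mathsf{NL}$ if the connected graphs in $\mathcal G$ have bounded size. Otherwise it is $\mathsf{NP}$-complete.

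(iii) *Reachability.* If the connected graphs in $\mathcal G$ have bounded vertex integrity, then bounded and unbounded reachability are in $\mathsf{NL}$, and every reachable configuration is reachable in polynomially many steps. Otherwise, reachability is $\mathsf{NP}$-complete with a unary bound and $\mathsf{PSPACE}$-complete with a binary bound or no bound. In that case, shortest executions can have length $2^{\Omega(\sqrt n)}$ for $n$ components.

The upper bounds hold for every fixed $w$. In (i) and (ii), the lower bounds hold for $w\ge9$.

The reductions for (iii) use logarithmic space. Since $\mathsf{NL}\ne\mathsf{PSPACE}$, the boundary for unbounded reachability needs no complexity assumption. The same boundary applies to the unrestricted goals of [1].

**Corollary 1 (Arbitrary goals).** Let $w\ge w_0$, and let $\mathcal G$ be subgraph-closed and contain arbitrarily large graphs. For $(\mathcal G,w)$-systems with arbitrary goals, unbounded reachability is $\mathsf{NP}$-complete if the connected graphs in $\mathcal G$ have bounded vertex integrity, and $\mathsf{PSPACE}$-complete otherwise.

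*Proof.* Theorem 1(iii) gives the second case, and polynomial certificates in the first. For $\mathsf{NP}$-hardness, take inactive modules with empty descriptions and initializer $\top$. Their coupling graph is edgeless, so it belongs to $\mathcal G$. Every set of modules can be loaded. A formula over the activity tests is therefore a reachable goal exactly when it is satisfiable. ∎

### 3.3. Local form of a step

Fix configurations $C,C'$ and a label $a$. The *contribution* $H_X$ of a component $X$ consists of the following elements from Section 2.2: the heads in items 1 and 2 supplied by its laws, the literals in item 3 on fluents it owns, and the literals in item 4 if $a=\mathit{load}(X)$.

We say that $X$ *accepts* $(C,a,C')$ if $H_X\subseteq s'$ and no law of $X$ that is active in $C$ blocks $a$. For a module, we also require its activity in $C$ and $C'$ to be as prescribed by $a$, and its initializer to hold if $a=\mathit{load}(X)$.

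A *cluster* is a connected part of the coupling graph. Every symbol in the scope of one of its members is owned within the cluster, so a cluster is itself a RAT system.

**Lemma 1 (Locality).**

(a) We have $C\xrightarrow{a}C'$ iff $a$ is present in $C$, every component accepts $(C,a,C')$, and every literal of $s'$ belongs to some contribution.

(b) The contribution and acceptance of $X$ depend only on $a$ and on the activity of $X$ and the values in its scope, in $C$ and $C'$. For $X$, every label outside its scope has the same effect as $\varepsilon$.

(c) A step labelled by an action $a$ consists exactly of an $a$-step in the cluster that owns $a$ and an idle step in every other cluster.

*Proof.* The union of the contributions is the union of items 1–4, which gives (a). The laws and initializer of $X$ use only its scope, which gives (b). Different clusters have disjoint scopes, so the conditions in (a) separate over clusters. Together with (b), this gives (c). ∎

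The idle steps in (c) matter. Suppose that a module cannot be unloaded and has a false private fluent $x$, whose only law is $\mathsf{caused}\ x\ \mathsf{if}\ x$. This law also appears in the loading-order example of [1]. The module cannot reach $x$ alone, since it has no executable action. One action in any other cluster allows $x$ to become true.

## 4. Upper bounds

The width bound $w$ is fixed throughout this section. We use the fact that propositional formulas can be evaluated in logarithmic space [5].

### 4.1. One action and a given sequence

**Proposition 1.** The one-step tasks with conjunctive goals are in $\mathsf P$ if the coupling graphs have bounded treewidth. Sequence execution with conjunctive goals is in $\mathsf{NL}$ if the clusters have bounded size.

*Proof.* For a one-step task, first check that the action is present. It determines $K'$ and hence the fluents present in the target. We construct a CNF formula and place its variables and clauses at vertices of the coupling graph.

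Each target fluent has a variable at its owner. For every component $X$ and every literal $\ell$ on a target fluent in its scope, place a variable $h_{X,\ell}$ at $X$. By Lemma 1(b), a constant number of clauses at $X$ express that $X$ accepts and that $h_{X,\ell}$ holds exactly when $\ell\in H_X$. For each literal $\ell$ on a target fluent, place the clause $\neg\ell\lor\bigvee_X h_{X,\ell}$ at the owner of that fluent. By Lemma 1(a), the models correspond to the successors.

Each vertex holds a constant number of variables and clauses. A clause uses only variables at the same vertex or adjacent vertices. Replacing each vertex in a tree decomposition by the objects it holds therefore bounds the treewidth of the variable–clause incidence graph. Satisfiability is polynomial under such a bound [6].

Each goal conjunct is either decided by $K'$ or is a unit clause. This settles possible satisfaction. Necessary satisfaction fails exactly when the negation of some conjunct is possible.

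For sequence execution, Lemma 1(c) fixes the label of every step in every cluster. Process the clusters in turn. For each, guess its successive configurations, storing two at a time, and check its goal conjuncts at the end. ∎

### 4.2. An automaton for each cluster

For the rest of Section 4, suppose that every cluster has vertex integrity at most a constant $k$. Fix an admissible initial configuration and a conjunctive goal. Assign each conjunct to the module it tests or to the owner of the fluent it tests.

In a cluster $Z$, choose a set $S$ of at most $k$ components whose removal leaves connected parts of size at most $k$. The *centre* consists of $S$ and the parts that own a symbol in the scope of a member of $S$. It has at most $k+k^2w$ components. The remaining parts are the *pieces*. The centre uses only its own symbols, and a piece uses only its own symbols and those of the centre.

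The *local state* of a piece, or of the centre, records the activity of its modules and the values of the fluents it owns. Two pieces have the same *type* if a renaming that fixes the symbols of the centre turns one into the other. The renaming must respect the kinds of components and symbols, declarations, ownership, laws, initializers, and goal conjuncts. Here two formulas are identified if they have the same written atoms and the same truth table. The numbers of types and local states are bounded in terms of $k$ and $w$.

The *census* of a configuration gives the local state of the centre and the number of pieces with each type and local state. This is the usual counting abstraction for identical processes [7].

We define an automaton $A_Z$ over $\{0,1\}$ whose states are the censuses of admissible configurations of $Z$. An idle step gives an edge labelled $0$, and any other step gives an edge labelled $1$. The initial configuration supplies the initial state. The configurations satisfying the conjuncts of $Z$ supply the accepting states.

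**Lemma 2.** There is a constant $D=D(k,w)\ge3$ with the following properties.

(a) $A_Z$ accepts a word iff $Z$ can reach its goal conjuncts by a sequence of steps that is idle exactly at the zeros of the word.

(b) $A_Z$ has polynomially many states in the number of components and is computable in logarithmic space.

(c) Every state has a $0$-loop. If a path of $0$-edges leads from one state to another, then so does such a path of length at most $D$.

*Proof.* (a) Exchanging two pieces of the same type preserves the goal and the step relation, with actions renamed and $\varepsilon$ fixed. Configurations with the same census differ by such exchanges. Hence every path of $A_Z$ lifts to a sequence of steps from any configuration with its first census. The converse holds by construction.

(b) A census contains a constant number of counters. Paths in a cluster have bounded length, so clusters, centres, and types can be found by enumerating tuples of bounded length.

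To list the edges, enumerate the pairs of local states of the centre and the vectors that count pieces by type, source local state, and target local state. Assign these local states to the pieces in input order. Check that this gives two configurations and that the first is admissible. Then apply Lemma 1(a) to every label. A constant number of counters and pointers suffices.

(c) The loops follow from admissibility. For the bound, we use the process-copying argument of parameterized verification [8]. We also use Dickson's lemma [9]: every subset of $\mathbb N^r$ has finitely many minimal elements in the coordinatewise order.

Up to renaming, there are finitely many centres. Fix one, together with its first and last local states, and consider all idle runs with these data in all clusters with this centre. The *profile* of such a run counts its pieces by type, first local state, and last local state.

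Take a run and add a copy of one of its pieces. At each time, give the copy the local state of the original. Any fluent of the centre declared by an active member of the copy is already declared by an active member of the original. We therefore still have a sequence of configurations. By Lemma 1(b), members of the copy accept every step and make the same contributions as their originals, up to renaming. The other components are unaffected. By Lemma 1(a), we obtain an idle run of the same length.

Thus, if a run of length $h$ has profile $\mu$, then every $\mu'\ge\mu$ with the same nonzero coordinates is the profile of a run of length $h$. For each set of nonzero coordinates, choose one run for each of the finitely many minimal profiles. Let $D\ge3$ bound the lengths of all chosen runs, over all choices of the fixed data. Every idle run then has the profile of a run of length at most $D$. The profile determines the cluster and its two end configurations up to renaming, which proves (c). ∎

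### 4.3. Scheduling the clusters

Let $A_1,\dots,A_m$ be the automata of the clusters, each with at most $p$ states. A *schedule* is a word $\sigma$ over $\{1,\dots,m\}$. Its projection $\sigma|_i$ replaces $i$ by $1$ and every other symbol by $0$. The schedule is *successful* if each $A_i$ accepts $\sigma|_i$. By Lemmas 1(c) and 2(a), an execution of length $h$ reaches the goal iff there is a successful schedule of length $h$.

The *gaps* of a word $0^{d_0}10^{d_1}\cdots10^{d_r}$ are $d_0,\dots,d_r$. The gaps of a letter $i$ in $\sigma$ are those of $\sigma|_i$. Lemma 2(c) has the following consequence.

> (∗) If a word labels a path between two states, it still does so after each gap is replaced by a number that is at least that gap or at least $D$.

Call the first $D$ and last $D$ positions of a word its *margin*. We will track a constant number of automata and represent the actions of all others by a symbol $\square$, called a *hole*.

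**Definition 2 (Draft).** A *draft* consists of a set $E$ of at most $4D$ letters, of which $2D$ are called *helpers*, a word $\tau$ over $E\cup\{\square\}$, and numbers $r_i\ge0$ for $i\notin E$. Let $L$ be the least number of occurrences of a helper in $\tau$. We require that:

1. $A_i$ accepts $\tau|_i$ for every $i\in E$;
2. $L\ge1$, and the margin contains no helper and no hole;
3. for every $i\notin E$, we have $r_i\le L$, and $A_i$ accepts some word with exactly $r_i$ ones;
4. $\tau$ has exactly $\sum_{i\notin E}r_i$ holes.

The proof of the next lemma adapts the merging argument of Engels, Feldman, Karger, and Ruhl [3] for chains of jobs with bounded delays.

**Lemma 3.** A successful schedule with more than $4D$ distinct letters gives a draft of the same length. Every draft gives a successful schedule of the same length.

*Proof.* For the first claim, let $E$ contain the letters in the margin and, as helpers, the $2D$ most frequent of the other letters. Replace each letter $i\notin E$ by a hole, and let $r_i$ count its occurrences.

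For the second claim, we insert the letters $i\notin E$ one at a time. Each insertion removes $r=r_i$ holes. It preserves condition 2, the number of occurrences of each helper, and acceptance by all automata already treated. If $r=0$, then $A_i$ accepts $0^{|\tau|}$ by (∗), and nothing needs to change. Suppose that $r\ge1$.

*Sweep.* Start with a cursor $x=0$ and a *pool* $\{i\}$. While the pool has at most $D$ letters, apply the first applicable rule below.

- If a helper outside the pool occurs exactly $r$ times after $x$, turn these occurrences into holes and add the helper to the pool.
- Increase $x$ by one. If position $x$ is a hole, choose a helper outside the pool that does not occur at positions $x-D,\dots,x-1$. Exchange the hole with the next occurrence of that helper.

The rules maintain three invariants. No hole lies at or before $x$. No pool letter occurs after $x$. Every helper outside the pool occurs at least $r$ times after $x$. For the last invariant, note that the second rule applies only when each such helper has more than $r$ remaining occurrences, and it uses at most one.

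At least $D+1$ helpers are outside the pool during the sweep. Hence the cursor can advance and the choice in the second rule is possible. Each rule advances the cursor or enlarges the pool, so the sweep ends with $D+1$ pool letters.

*Refill.* There are now at least $(D+1)r$ holes, all after $x$. Order the pool letters by their last occurrence, putting letters without an occurrence first. Write this list $r$ times into the first $(D+1)r$ holes. Every helper regains its original number of occurrences, $i$ occurs $r$ times, and there are $r$ fewer holes than before the sweep. Only positions that held helpers or holes have changed. In particular, the margin is unchanged.

*Gaps.* An exchange in the sweep makes the gap before the moved occurrence at least $D$ and enlarges the gap after it. Consecutive occurrences of a letter written during the refill have at least $D$ positions between them.

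Now consider the first new occurrence of the $j$th pool letter. If this letter has an earlier occurrence, the last one is followed by occurrences of the $D+1-j$ later pool letters, and then by the $j-1$ newly written letters. This gap is therefore at least $D$. If it has no earlier occurrence, the margin gives the same bound. The margin also makes the final gap of every pool letter at least $D$.

Thus every gap of a helper is at least $D$ or at least its old value, and every gap of $i$ is at least $D$. Property (∗) completes the insertion. After all insertions, condition 4 shows that no hole remains. ∎

**Lemma 4.** If a successful schedule exists, then one exists whose length is bounded by a polynomial in $m$ and $p$ that depends only on $D$.

*Proof.* Fix a successful schedule $\sigma$ and accepting runs for it. Suppose first that $\sigma$ has at most $4D$ distinct letters. After position $D$, delete factors along which the product of the corresponding runs returns to the same state. This leaves at most $D+p^{4D}$ positions. The other automata still accept by (∗).

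Otherwise, take the draft constructed from $\sigma$ in Lemma 3. We distinguish two cases.

*Case $L<p$.* There are fewer than $mp$ holes. Mark the holes, the margin, and $L$ occurrences of each helper. Within each unmarked factor, delete loops of the product run for $E$. The result is still a draft. It has at most $mp+2D+2Dp$ marked positions, and each unmarked factor is shorter than $p^{4D}$. Lemma 3 gives the required schedule.

*Case $L\ge p$.* Put $R=2Dp$. The accepting run of each helper has at least $p$ edges labelled $1$. It therefore meets a simple cycle containing such an edge. Simple paths from the initial state to this cycle and on to an accepting state contain fewer than $2p$ ones in total. Each traversal of the cycle adds between $1$ and $p$ ones. Hence the helper's automaton accepts a word whose number of ones lies in $(R-p,R]$. Choose such a word.

For every other letter, keep its run on the margin, and replace the intervening run by a simple path with the same endpoints. This path has fewer than $p$ ones.

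Replace the part of $\sigma$ outside the margin by $R$ rounds, each listing distinct letters in increasing order. Put each helper in as many rounds as its chosen word has ones. Each helper misses fewer than $p$ rounds, so we can arrange that no round misses two helpers. Put every other letter in as many rounds as its simple path has ones, avoiding the first and last rounds.

Every round contains at least $2D-1$ helpers. Between the place of a letter in one round and its place in the next, each other helper has one place, and at most two of these places are empty. Consecutive occurrences within the rounds are thus separated by at least $2D-3\ge D$ positions. All gaps of the helpers are now at least $D$. The same holds for the gaps of the other letters within the replaced part. By (∗), the new schedule is successful. Its length is at most $2D+mR$. ∎

**Proposition 2.** For fixed $k$ and $w$, bounded and unbounded reachability with conjunctive goals are in $\mathsf{NL}$ if every cluster has vertex integrity at most $k$. Every reachable configuration is then reachable in polynomially many steps.

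*Proof.* Compute the automata by Lemma 2. By Lemma 4, we may reduce the length bound to a polynomial, or introduce such a bound if none is given. By Lemma 3, it suffices to find, within this bound, either a successful schedule with at most $4D$ distinct letters or a draft.

Guess the word one symbol at a time. Store the states of the at most $4D$ tracked automata, and count the positions, holes, and occurrences of each helper. Then process the remaining automata in turn. For a schedule, check that each accepts the all-zero word of the same length. For a draft, guess an accepting path with $r_i\le L$ ones and gaps at most $D$, and add $r_i$ to a running sum. Finally compare this sum with the number of holes. All counters have logarithmic size.

A single configuration can be specified by a conjunctive goal, so Lemma 4 also gives the second claim. ∎

## 5. Lower bounds

The reductions in Sections 5.1–5.3 use a core without fluents or laws, and hence no fragments. Each module declares the symbols it owns or uses. Initializers are $\top$ unless stated otherwise.

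### 5.1. One action and a given sequence

**Proposition 3.** At width $9$ and with conjunctive goals, successor existence and possible satisfaction are $\mathsf{NP}$-hard on planar coupling graphs, and necessary satisfaction is $\mathsf{coNP}$-hard on them. Sequence execution is $\mathsf{NP}$-hard both on paths and on stars.

*Proof.* *One-step tasks.* Satisfiability is $\mathsf{NP}$-complete for CNF formulas with at most three literals per clause and a planar incidence graph [10]. We may assume that this graph is connected. Indeed, two connected parts can be joined by a clause containing one variable from each and a fresh variable. This preserves planarity and satisfiability.

Choose a rooted spanning tree, and make each vertex $v$ an active module owning a defined fluent $o_v$. The root also has a private fluent $g$ and an action $\mathit{go}$ that causes $g$. It defines its fluent $o_v$ by $g$. Every other module defines $o_v$ by $o_u$, where $u$ is its parent.

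The module of a variable $x$ owns $x$ as a defined fluent, with laws $\mathsf{caused}\ x\ \mathsf{if}\ x$ and $\mathsf{caused}\ \neg x\ \mathsf{if}\ \neg x$. The module of a clause $c$ has the law $\mathsf{caused}\ \bot\ \mathsf{if}\ o_c\land\neg c$.

The coupling graph is the incidence graph, and the all-false state is admissible. After $\mathit{go}$, every $o_v$ is true, so the successors correspond to the satisfying assignments. The goal $\top$ gives hardness of possible satisfaction. The goal "$g$ is not true" is necessarily satisfied exactly when there is no successor.

*Sequence execution.* Given a CNF formula, arrange its variables as the vertices of a rooted path or star. The module for $v$ has private fluents $x_v,y_v$ and owns a defined fluent $d_v$. Its initializer requires $\neg y_v$ and leaves $x_v$ free. With $u$ its parent, if there is one, its laws are

$$\mathsf{caused}\ \neg d_v\ \mathsf{if}\ \neg d_v,\qquad \mathsf{caused}\ d_v\ \mathsf{if}\ y_v,\qquad \mathsf{caused}\ d_u\ \mathsf{if}\ d_v,$$

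$$\mathit{pos}_v\ \mathsf{causes}\ y_v\ \mathsf{if}\ x_v,\qquad \mathit{neg}_v\ \mathsf{causes}\ y_v\ \mathsf{if}\ \neg x_v,\qquad \mathit{clear}_v\ \mathsf{causes}\ \neg y_v.$$

The root $\rho$ also has an action $\mathit{check}$, which is nonexecutable if $\neg d_\rho$. Each scope has at most nine symbols. By induction from the leaves, $d_v$ is true exactly when some $y$-fluent in the subtree of $v$ is true.

Start with no active module, and load all modules, parents first. This chooses an arbitrary assignment to the $x_v$, which then persists. For each clause, perform $\mathit{pos}_v$ for its positive literals and $\mathit{neg}_v$ for its negative literals, then $\mathit{check}$, and then $\mathit{clear}_v$ for its variables. The sequence has an execution iff the formula is satisfiable. ∎

### 5.2. Graphs of large vertex integrity

Let $B_{n,d}$ be the following rooted tree. From the root, take $n$ otherwise disjoint paths of length $d$. Call their far ends *hubs*, and attach $n$ leaves to each hub.

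**Lemma 5.** Let $\mathcal G$ be subgraph-closed, and suppose that its connected graphs have unbounded vertex integrity. Then $\mathcal G$ contains all paths, or there is a $d\ge1$ such that it contains $B_{n,d}$ for all $n$.

*Proof.* Suppose that no path in $\mathcal G$ has more than $q$ vertices, and fix $n\ge2$. Take a depth-first search tree of a connected $G\in\mathcal G$. It has at most $q$ levels, and every edge of $G$ joins a vertex to an ancestor. Call a vertex *big* if it has at least $n$ children. A rooted tree with at most $q$ levels and no big vertex has at most $n^q$ vertices.

Suppose that every level has at most $n^q$ big vertices. Deleting the big vertices and their ancestors removes at most $q^2n^q$ vertices and leaves connected parts of size at most $n^q$. This bounds the vertex integrity of $G$.

Hence some $G$ has more than $n^q$ big vertices on one level. The tree formed by their paths to the root has a vertex with at least $n$ children in that tree. Follow $n$ of these branches down to big vertices on the chosen level, and add $n$ children of each. This gives $B_{n,d}$ for some $1\le d<q$. One value of $d$ occurs for infinitely many $n$, and closure under subgraphs gives all $n$. ∎

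### 5.3. Simulating a machine on a tree

A *walker* has a finite set $\Theta$ of control states and a disjoint finite set $\Lambda$ of labels. It occupies one vertex of a rooted tree labelled by $\Lambda$. Its instructions have three forms.

- *Write* $(q,\lambda,\Omega,q',\lambda')$ applies in state $q$ if the current label is $\lambda$ and the set of labels of the children is $\Omega$. It sets the state to $q'$ and the label to $\lambda'$.
- *Down* $(q,q')$ applies in state $q$, moves to any child, and sets the state to $q'$.
- *Up* $(q,q')$ applies in state $q$, moves to the parent, and sets the state to $q'$.

A walker can enter a child with a prescribed label by moving down and halting if the label is wrong.

**Lemma 6.** Fix a walker. From its configuration on a tree $T$, one can compute in logarithmic space a RAT system with coupling graph $T$ and an admissible configuration. The executions correspond step for step to the runs of the walker. The width is bounded in terms of the walker alone, and "the walker is at $v$ in state $q$" is a single goal test.

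*Proof.* Each vertex $v$ is an active module whose unloading is nonexecutable. It has private fluents $x_{v,z}$ for $z\in\Theta\cup\Lambda$. These record its label and, if the walker is at $v$, the control state. The module owns defined fluents $c_{v,z}$ for all such $z$, and $y_{v,q}$ for $q\in\Theta$. It defines $y_{v,q}$ by $x_{v,q}$. With $u$ its parent, if there is one, it has the laws

$$\mathsf{caused}\ \neg c_{v,z}\ \mathsf{if}\ \neg c_{v,z},\qquad \mathsf{caused}\ c_{u,z}\ \mathsf{if}\ x_{v,z},$$

$$\mathsf{caused}\ \neg x_{v,q}\ \mathsf{if}\ c_{v,q'}\qquad(q,q'\in\Theta).\tag{1}$$

In an admissible state, $c_{v,z}$ is thus true iff $x_{v',z}$ is true for some child $v'$ of $v$.

For each instruction $e$, the module owns an action $e_v$. It represents an application of $e$ that ends at $v$. Down actions are omitted at the root. Each action is nonexecutable when its condition below is false.

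| Instruction | Condition | Direct effects |
|---|---|---|
| Write | $x_{v,q}\land x_{v,\lambda}\land\bigwedge_{\mu\in\Omega}c_{v,\mu}\land\bigwedge_{\mu\in\Lambda\setminus\Omega}\neg c_{v,\mu}$ | $x_{v,q'}$, $x_{v,\lambda'}$, and $\neg x_{v,z}$ for all other $z$ |
| Down | $y_{u,q}$ | $x_{v,q'}$ |
| Up | $c_{v,q}$ | $x_{v,q'}$, and $\neg x_{v',q}$ for every child $v'$ |

The law giving the effect $\neg x_{v',q}$ is placed in the module of $v'$. Each module therefore uses a bounded number of symbols, all owned by itself or its parent.

The encoding of a walker configuration is admissible, and the condition of $e_v$ holds there exactly when the corresponding application is possible. The encoding of the resulting walker configuration is a successor. Indeed, law (1) applies only at the parent of the new position, where its heads are true. Every changed basic literal is a direct effect, except $\neg x_{u,q}$ after a down move, which (1) supplies.

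There is no other successor. Working upward from the leaves, the children's values determine the $c_{v,z}$. The effects, law (1), and inertia then determine the $x_{v,z}$, which determine the $y_{v,q}$. ∎

On a path, a walker simulates a Turing machine directly, with one vertex per tape cell. On a tree of bounded depth, we use numbers of leaves as addresses.

**Lemma 7.** For every one-tape nondeterministic Turing machine, there is a walker with the following property. For all $N$ and $d$, it simulates the computations on $N$ cells on a subtree of $B_{N,d}$, using $O(dN)$ steps per move.

*Proof.* Keep exactly $i$ leaves at the $i$th hub, and store cell $i$ in the label of that hub. Labels also record whether a vertex is the root, a hub, a leaf, or an inner path vertex. A leaf can be marked. A child of the root can carry the tag *old* or *new*.

To simulate a move from cell $i$, the walker writes the new symbol and climbs to the root, tagging its branch *old*. It tags some other branch *new*. Let that branch have $j$ leaves. For a right move, it marks one leaf in the new branch. For a left move, it marks one in the old branch.

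It then visits the two hubs repeatedly. If both have an unmarked leaf, it marks one at each. If exactly one has an unmarked leaf, it halts without accepting. If neither has, it leaves the loop. It therefore leaves the loop exactly when $j=i+1$ for a right move, or $j=i-1$ for a left move.

Finally, it removes marks until neither hub has a marked child, removes the tags, and continues at the new hub. The move takes $O(dN)$ steps. The instructions depend on neither $N$ nor $d$. ∎

*Proof of Theorem 1.* Propositions 1 and 2 give the tractable cases. Membership in the remaining cases was recalled in Section 2.3.

A minor-closed class of unbounded treewidth contains all planar graphs. A subgraph-closed class with arbitrarily large connected graphs contains all paths or all stars, since bounds on degree and path length bound the size of a connected graph. Proposition 3 therefore completes (i) and (ii).

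For the lower bounds in (iii), fix three machines. The first decides a $\mathsf{PSPACE}$-complete language in polynomial space. The second accepts SAT in nondeterministic polynomial time. The third accepts only after running a binary counter through all values that fit on its tape. Take the walkers for these machines on paths and from Lemma 7. On acceptance, each climbs to the root and enters a distinguished state, which is the goal. Let $w_0\ge9$ bound the six widths given by Lemma 6. This constant does not depend on $\mathcal G$.

By Lemma 5, the trees required by one of the two simulations all belong to $\mathcal G$, with $d$ fixed. The first machine gives $\mathsf{PSPACE}$-hardness without a bound, and also with a binary bound exceeding the number of configurations. For the second, let $N$ bound both the tape length and the running time. A unary bound $b=O(dN^2)$ then gives $\mathsf{NP}$-hardness. The third needs $2^{\Omega(N)}$ steps on a tree with $O(N^2)$ vertices. ∎

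### 5.4. Hardness from module changes alone

The preceding simulation keeps all modules active. For comparison, loading and unloading also suffice for hardness on some trees.

**Proposition 4.** For some fixed width, reachability with conjunctive goals is $\mathsf{PSPACE}$-complete on coupling trees of bounded degree, even with no basic fluents, only static laws, and no actions other than loading and unloading.

*Proof.* Wrochna [11, Theorem 3] gives a fixed digraph $H$ for which the following problem is $\mathsf{PSPACE}$-complete. Given two walks in $H$ with $n$ vertices, can one be changed into the other, one position at a time, through walks?

For each position $i$, a fragment owns defined fluents $d_{i,c}$ for $c\in V(H)$, with laws $\mathsf{caused}\ \neg d_{i,c}\ \mathsf{if}\ \neg d_{i,c}$. Its constraints require some $d_{i,c}$ to hold and, for $i<n$, exclude $d_{i,c}\land d_{i+1,c'}$ when $(c,c')\notin E(H)$. A module $M_{i,c}$ has the single law $\mathsf{caused}\ d_{i,c}\ \mathsf{if}\ \top$ and initializer $\top$. The coupling graph is a path with $|V(H)|$ leaves at each vertex.

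Admissible configurations correspond to sequences of nonempty sets $W_i\subseteq V(H)$ with $W_i\times W_{i+1}\subseteq E(H)$. Every load or unload between two of them is a step. A change of one position is simulated by a load followed by an unload. Conversely, all members of $W_1\times\dots\times W_n$ are walks that can be changed into one another, and the products for consecutive configurations intersect. ∎

## 6. Related work

The closest work concerns structural restrictions in planning, networks of finite components, and scheduling with delays.

*Structure in classical planning.* Chen and Giménez [12] classify planning by its causal graphs. Under an assumption from parameterized complexity, the tractable classes are those with connected parts of bounded size. Bäckström and Jonsson [13] obtain $\mathsf{NP}$-hardness under a closure condition on the class. These results allow variables with unbounded domains, whereas our components have bounded size. Kronegger, Ordyniak, and Pfandler [14] study small sets of variables whose removal leaves small parts, which is the idea behind vertex integrity. In classical planning, disconnected parts can be solved separately. Idle steps prevent this in RAT and make Section 4.3 necessary.

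*Networks and reconfiguration.* Simulating a machine along a path is standard. Majster-Cederbaum and Semmelrock [15] prove $\mathsf{PSPACE}$-completeness for cooperating systems arranged in a line or a star, without our bound on component size. Wrochna [11] proves a dichotomy for the reconfiguration of homomorphisms on subgraph-closed classes, with treedepth as the boundary. The boundary for RAT is different, since the trees $B_{n,1}$ have treedepth at most three. Our treatment of the one-step tasks follows the known route from planar hardness to treewidth dichotomies [16].

*Scheduling with delays.* Engels et al. [3] schedule a constant number of long chains and merge the other chains into the result. Lemma 3 uses their idea. Here each chain must also be chosen from the language of an automaton, and its length is not given in advance. Lemma 2 supplies the bound on delays, and Lemma 4 supplies the bound on length.

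## 7. Discussion and conclusion

### 7.1. Consequences for harness models

Suppose that a small core serves any number of small modules that share symbols only through it. Conjunctive goals can then be decided in polynomial time, even if the modules change core fluents or block core actions. Deciding whether a proposed action sequence can be executed is nevertheless $\mathsf{NP}$-complete on stars. A sequence names individual modules and so removes the symmetry available to a planner.

### 7.2. Limitations and future work

The layout is part of the input, and the degrees of the polynomials in Theorem 1(iii) depend on the class and the width. We give no explicit bound on $D$ and have not minimized $w_0$. The one-step classification covers minor-closed classes only. Extending it to all subgraph-closed classes remains open, as does a classification for systems whose only actions load and unload modules.

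### 7.3. Conclusion

For sufficiently large fixed width and conjunctive goals, the hard reasoning tasks of RAT have three different boundaries. On minor-closed classes, the one-step tasks are governed by treewidth. On subgraph-closed classes, sequence execution is governed by the size of connected coupling graphs, and reachability by their vertex integrity. Within each boundary the task is polynomial, and beyond it the task has its full worst-case complexity.

## References

[1] J. Ji, Reconfigurable action theories: A formal foundation for dynamically composable agent harnesses, arXiv:2611.12300, 2026.

[2] E. Giunchiglia, J. Lee, V. Lifschitz, N. McCain, H. Turner, Nonmonotonic causal theories, Artif. Intell. 153 (2004) 49–104.

[3] D. W. Engels, J. Feldman, D. R. Karger, M. Ruhl, Parallel processor scheduling with delay constraints, in: Proceedings of SODA 2001, pp. 577–585.

[4] N. Robertson, P. D. Seymour, Graph minors. V. Excluding a planar graph, J. Combin. Theory Ser. B 41 (1986) 92–114.

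[5] N. Lynch, Log space recognition and translation of parenthesis languages, J. ACM 24 (1977) 583–590.

[6] M. Samer, S. Szeider, Algorithms for propositional model counting, J. Discrete Algorithms 8 (2010) 50–64.

[7] S. M. German, A. P. Sistla, Reasoning about systems with many processes, J. ACM 39 (1992) 675–735.

[8] E. A. Emerson, V. Kahlon, Reducing model checking of the many to the few, in: Proceedings of CADE 2000, pp. 236–254.

[9] L. E. Dickson, Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors, Amer. J. Math. 35 (1913) 413–422.

[10] D. Lichtenstein, Planar formulae and their uses, SIAM J. Comput. 11 (1982) 329–343.

[11] M. Wrochna, Reconfiguration in bounded bandwidth and tree-depth, J. Comput. Syst. Sci. 93 (2018) 1–10. Theorem numbering follows arXiv:1405.0847.

[12] H. Chen, O. Giménez, Causal graphs and structurally restricted planning, J. Comput. Syst. Sci. 76 (2010) 579–592.

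[13] C. Bäckström, P. Jonsson, A refined view of causal graphs and component sizes: SP-closed graph classes and beyond, J. Artif. Intell. Res. 47 (2013) 575–611.

[14] M. Kronegger, S. Ordyniak, A. Pfandler, Backdoors to planning, Artif. Intell. 269 (2019) 49–75.

[15] M. Majster-Cederbaum, N. Semmelrock, Reachability in cooperating systems with architectural constraints is PSPACE-complete, arXiv:1312.7615, 2013.

[16] J. A. Makowsky, J. P. Mariño, Tree-width and the monadic quantifier hierarchy, Theor. Comput. Sci. 303 (2003) 157–170.
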